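\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amssymb,algorithmic}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\sign}{sign}

\title{An Eckart--Young theorem for the GSVD and a partial GSVDsolver whose cost is bounded in terms of the distance to ill-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real matrix pair $(A,B)$, we determine exactly the 2-norm distance to the regular pairs whose $i$th through $j$th generalized singular values equal a prescribed number in $(0,\infty)$. The result holds for every pair and every multiplicity. It excludes only the indices whose values are forced to be zero or infinite by the dimensions. The distance is the largest modulus attained by two specified eigenvalues of a one-parameter family of cross-product free symmetric matrices, and it can be divided between $A$ and $B$ in any proportion. We deduce the exact set of nontrivial values that each generalized singular value can take under perturbations of a given size, and the exact distance to a collision of two generalized singular values. We then show that the latter distance bounds the cost of a partial generalized singular value decomposition (GSVD). Suppose that the stacked matrix has full column rank and norm at most one, and that an interval contains $n_{gv}$ generalized singular values, with an unforced one outside it on each side. Given $n_{gv}$ and a lower bound $\epsilon\le1$ for the distance to a collision of a wanted value with an unwanted one, a randomized solver computes the wanted components in exact arithmetic with $O(n_{gv}/\epsilon)$ matrix-vector products, up to logarithmic factors. Up to such factors, this is never worse than the usual inner-outer estimate, in which the condition number of the pair multiplies the reciprocal gap, and it can be better by the square root of the gap. The exponent of $1/\epsilon$ cannot be lowered.
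\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{vanloan} and to Paige and Saunders \cite{paigesaunders}, diagonalizes two matrices with the same number of columns simultaneously. It is used, among other things, in general-form regularization and in constrained least squares problems.

Let $A\in\mathbb R^{m_1\times n}$, $B\in\mathbb R^{m_2\times n}$ and $m=m_1+m_2>n$. We identify the pair with the stacked matrix $C=[A^T,B^T]^T$ and call it \emph{regular} if $C$ has rank $n$. For a regular pair, put $H=C^TC$. There is a nonsingular $X=[x_1,\dots,x_n]$ with
\begin{equation}\label{gsvd}
X^THX=I,\qquad X^TA^TAX=\Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad 1\ge\lambda_1\ge\dots\ge\lambda_n\ge0 .
\end{equation}
Write $c_j=\sqrt{\lambda_j}=\cos\theta_j$ and $s_j=\sqrt{1-\lambda_j}=\sin\theta_j$. The generalized singular values are the ratios $c_j/s_j$, and we represent them by the $\lambda_j$. If $0<\lambda_j<1$, the value is \emph{nontrivial}, and it belongs to a GSVD component $(c_j,s_j,u_j,v_j,x_j)$ with
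\[
Ax_j=c_ju_j,\qquad Bx_j=s_jv_j,\qquad s_jA^Tu_j=c_jB^Tv_j .
\]
The dimensions force $\lambda_j=1$ for $j\le n-m_2$ and $\lambda_j=0$ for $j>m_1$. We call the other indices \emph{free}. All indices are free when $m_1,m_2\ge n$. Throughout, $\|\cdot\|$ is the 2-norm.

Our starting point is the problem studied by Jia and Zhang \cite{jiazhang}: compute the $n_{gv}$ components with $c_j$ in a given interval $[c_{\min},c_{\max}]\subset(0,1)$. Their CJ-FEAST GSVDsolver applies a polynomial filter, and each degree of the filter needs a least squares solve with $C$. Their bound for the error of the filter involves both the condition number $\kappa$ of $C$ and a gap at the ends of the interval. Joint bidiagonalization \cite{zha,haiboli} has the same nested structure. When the inner problems are solved iteratively, the usual estimates for such methods give a cost proportional to $\kappa/\mathrm{gap}$ per vector, with the gap measured in the angles $\theta_j$. Products of this kind also appear for extreme generalized eigenvalues \cite{allenzhu} and in recent quantum algorithms for the GSVD \cite{ahammad}. The contour integral solver of Liu, Shan and Shao \cite{liushanshao} works with a definite pencil that contains $B^TB$ or $A^TA$, and Huang and Jia \cite{huangjia} have analyzed the accuracy that such pencils can lose. Zwaan \cite{zwaan} has found pencils without cross products, but they are not definite.

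The perturbation theory has a similar character. The bounds of Sun \cite{sun83}, Paige \cite{paige} and Li \cite{li93} hold for finite perturbations. When they are expressed through the norm of the perturbation, they charge every generalized singular value with the factor $\kappa$. Sun \cite{sun00} has obtained individual condition numbers, which describe infinitesimal perturbations, and backward errors for given approximate components. For a single matrix, in contrast, the theorems of Weyl and of Eckart, Young and Mirsky tell exactly how far each singular value can move. The gap between two singular values is then twice the distance to a matrix for which they collide, and the same number controls the cost of separating them.

In this paper, we establish the corresponding theory for a pair. For $\alpha>0$ consider the matrix
\begin{equation}\label{defG}
G(\alpha,\lambda)=\begin{bmatrix}-\alpha\lambda I_{m_1}&0&A\\0&\alpha(1-\lambda)I_{m_2}&B\\A^T&B^T&0\end{bmatrix}.
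\end{equation}
For $\lambda\in(0,1)$ and a free index $j$, let $g_j(\alpha,\lambda)$ be its $(m_2+j)$th largest eigenvalue, and define
\begin{equation}\label{defd}
d_j(\lambda)=\max_{\alpha>0}|g_j(\alpha,\lambda)| .
\end{equation}
Our first main result, \Cref{thm:main}, states that for every $C$, all free $i\le j$ and every $\lambda\in(0,1)$,
\begin{equation}\label{formula}
\inf\{\|C'-C\|:\ C'\text{ regular},\ \lambda_i(C')=\dots=\lambda_j(C')=\lambda\}=\max\{d_i(\lambda),d_j(\lambda)\}.
\end{equation}
Nothing is assumed about gaps, simplicity or conditioning. The theorem also settles the problem in which $A$ and $B$ have separate error bounds. It yields a formula for
\begin{equation}\label{defsep}
\sep(i,j)=\inf\{\|C'-C\|:\ C'\text{ regular},\ \lambda_i(C')=\lambda_j(C')\}
\end{equation}
for a regular pair and free $i<j$. When exactly one of two neighboring values is wanted, this is a distance to ill-posedness of the partial GSVD problem in the sense of Demmel \cite{demmel}.

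Our second main result, \Cref{thm:solver}, states that $\sep$ can replace $\mathrm{gap}/\kappa$ in the cost of the partial GSVD. Let $C$ be regular with $\|C\|\le1$. Suppose that the wanted indices lie strictly between two free indices that enclose at most $p$ indices, and that both are separated from the wanted ones by at least $\epsilon\le1$ in the sense of \eqref{defsep}. Given $p$, $\epsilon$ and a bound for $\kappa$, we compute all the wanted components in exact arithmetic with $O(p/\epsilon)$ products, up to logarithmic factors. The condition number enters only through a logarithm, and it drops out when the two enclosing indices are adjacent to the wanted ones.

To the best of our knowledge both results are new, but several ingredients have precedents. Scaling an augmented matrix by a parameter goes back to Bj\"orck \cite{bjorck} for least squares problems. One-parameter distance formulas are known for the real stability radius \cite{qiu} and for a prescribed double eigenvalue of a square matrix \cite{malyshev}. Mengi \cite{mengi} treats higher multiplicities in the latter problem with more parameters and under qualification assumptions. \Cref{thm:sep} is a GSVD counterpart of the theorem of Alam and Bora \cite{alambora} on coalescing pseudospectra. Our key lemma extends Yuan's form of the S-lemma \cite{yuan,polik} from vectors to subspaces. Its proof splits a pair of forms into small blocks and combines blocks in twos, in the spirit of the work of Li and Sze \cite{lisze} on higher rank numerical ranges. The solver uses a rational filter, as FEAST does \cite{polizzi}, together with a randomized range finder \cite{hmt} and random augmentation of Krylov spaces \cite{chen}.

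In \Cref{sec:prelim}, we collect the properties of $G(\alpha,\lambda)$ and prove the lemma on quadratic forms. In \Cref{sec:distance}, we prove \eqref{formula} and derive its consequences. In \Cref{sec:solver}, we develop the solver and analyze its cost. \Cref{sec:conclusion} contains the conclusions.

\section{Preliminaries and a lemma on two quadratic forms}\label{sec:prelim}

\subsection{Preliminaries}

We write $\eig_k$ and $\sv_k$ for the $k$th largest eigenvalue and singular value, with $\sv_k=0$ when $k$ exceeds the size of the matrix. The number of positive eigenvalues is $n_+(\cdot)$. Set
\[
\Pi=\diag(0_{m_1},I_{m_2}),\qquad D_\lambda=\Pi-\lambda I,\qquad\text{so that}\qquad
G(\alpha,\lambda)=\begin{bmatrix}\alpha D_\lambda&C\\C^T&0\end{bmatrix}.
\]
We also use this notation for complex $\lambda$. For a regular pair, $Y=CX$ has orthonormal columns, and $Z$ denotes an orthonormal basis matrix of the null space $\mathcal N(C^T)$.

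\begin{lemma}\label{lem:inertia}
Let $C$ be regular and $\lambda\in(0,1)$. Let $n_>$, $n_<$ and $n_=$ be the numbers of $\lambda_l$ above, below and equal to $\lambda$. Then the numbers of positive, negative and zero eigenvalues are
\begin{align*}
&(m_2+n_>,\ m_1+n_<,\ n_=)&&\text{for }G(\alpha,\lambda),\\
&(m_2-n+n_>,\ m_1-n+n_<,\ n_=)&&\text{for }Z^TD_\lambda Z.
\end{align*}
In particular, $g_j(\alpha,\lambda)$ has the sign of $\lambda_j-\lambda$ for every $\alpha>0$. For complex $\zeta\notin\{0,1,\lambda_1,\dots,\lambda_n\}$,
\begin{equation}\label{inverse}
G(\alpha,\zeta)^{-1}=\begin{bmatrix}\alpha^{-1}R_{11}(\zeta)&R_{12}(\zeta)\\R_{12}(\zeta)^T&\alpha R_{22}(\zeta)\end{bmatrix},
\end{equation}
where
\begin{equation}\label{blocks}
\begin{gathered}
R_{11}=Z(Z^T\Pi Z-\zeta I)^{-1}Z^T,\qquad R_{12}=-D_\zeta^{-1}CR_{22},\\
R_{22}=\zeta(1-\zeta)X(\Lambda-\zeta I)^{-1}X^T.
\end{gathered}
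\end{equation}
\end{lemma}

\begin{proof}
The Schur complement of $\alpha D_\zeta$ in $G(\alpha,\zeta)$ is $(A^TA-\zeta H)/(\alpha\zeta(1-\zeta))$. With \eqref{gsvd}, this gives the first triple and the blocks $R_{22}$ and $R_{12}$. The congruence with $\diag([Z,Y],X)$ turns $G(\alpha,\lambda)$ into
\[
\begin{bmatrix}\alpha Z^TD_\lambda Z&*&0\\ *&*&I_n\\0&I_n&0\end{bmatrix}.
\]
The identity blocks eliminate the starred blocks by a further congruence. Hence the two triples differ by $(n,n,0)$, a standard fact \cite{gould}. Finally, if $\alpha D_\zeta w+Cx=f$ and $C^Tw=0$, then $w=Zw_0$ and $\alpha Z^TD_\zeta Zw_0=Z^Tf$. This gives $R_{11}$.
\end{proof}

By the lemma, the eigenvalues of $Z^T\Pi Z$ in $(0,1)$ are the nontrivial $\lambda_l$, with their multiplicities.

\begin{lemma}\label{lem:g}
Let $C$ be arbitrary, $j$ free and $\lambda\in(0,1)$. Then $g_j(\alpha,\cdot)$ is nonincreasing and has Lipschitz constant $\alpha$, and
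\begin{equation}\label{gbounds}
-\min\Big\{\alpha\lambda,\frac{\|C\|^2}{\alpha(1-\lambda)}\Big\}\le g_j(\alpha,\lambda)\le\min\Big\{\alpha(1-\lambda),\frac{\|C\|^2}{\alpha\lambda}\Big\}.
\end{equation}
The maximum in \eqref{defd} exists, and $d_j$ is continuous on $(0,1)$.
\end{lemma}

\begin{proof}
The first assertion follows from Weyl's inequality. Let $G_0$ be the matrix \eqref{defG} with $\alpha=0$. It has at most $n$ eigenvalues of each sign, and $n<m_2+j\le m$. Thus $\eig_{m_2+j}(G_0)=0$, and Weyl's inequality gives $-\alpha\lambda\le g_j\le\alpha(1-\lambda)$.

Delete the second block row and column of \eqref{defG}. By interlacing, $g_j$ is at most the largest eigenvalue of the remaining matrix. A positive eigenvalue $g$ of that matrix satisfies $g(g+\alpha\lambda)\le\|A\|^2$. This gives the other upper bound, and deleting the first block row and column gives the other lower bound.

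By \eqref{gbounds}, $g_j\to0$ as $\alpha\to0$ and as $\alpha\to\infty$, locally uniformly in $\lambda$. The last two assertions follow.
\end{proof}

\subsection{A lemma on two quadratic forms}

For a symmetric matrix $Q$ we write $Q[z]=z^TQz$. The signs of the eigenvalues of a form restricted to a subspace do not depend on the basis.

\begin{lemma}\label{lem:forms}
Let $D$ and $Q$ be real symmetric matrices of order $m$, with $D$ nonsingular, and let $1\le k_+,k_-\le\ell\le n_+(Q)$. Suppose that
\begin{equation}\label{hyp}
n_+(Q+tD)\ge k_+\quad\text{and}\quad n_+(Q-tD)\ge k_-\qquad\text{for all }t\ge0 .
\end{equation}
Then there is an $\ell$-dimensional subspace on which $Q$ is positive definite and on which $D$ has at least $k_+$ nonnegative and at least $k_-$ nonpositive eigenvalues.
\end{lemma}

\begin{proof}
\emph{Reduction to a generic $Q$.} Since $D$ is nonsingular, \eqref{hyp} for large $t$ gives $n_+(\pm D)\ge k_\pm$. Hence $\eig_{k_\pm}((1-u)Q\pm uD)$ has a positive minimum over $u\in[0,1]$. All the hypotheses therefore persist when $Q$ is replaced by a sufficiently close symmetric $\widetilde Q$.

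The product of $\det\widetilde Q$ and the discriminant of the characteristic polynomial of $D^{-1}\widetilde Q$ is a polynomial in $\widetilde Q$. It is not identically zero, as one sees by taking $\widetilde Q$ diagonal in an eigenbasis of $D$. So we can choose $\widetilde Q$ close to $Q$ such that this polynomial is nonzero and $Q-\widetilde Q$ is positive definite. A subspace that works for $\widetilde Q$ works for $Q$. We may thus assume that $D^{-1}Q$ has $m$ distinct nonzero eigenvalues.

\emph{Splitting.} Eigenvectors $z,z'$ of $D^{-1}Q$ for distinct eigenvalues satisfy $z^TDz'=z^TQz'=0$. Therefore $\mathbb R^m$ is a direct sum, orthogonal for both forms, of lines that belong to real eigenvalues and of $\nu$ planes that belong to conjugate pairs. Both forms are nonsingular on each summand.

On a plane, $D$ is indefinite, since otherwise the eigenvalues would be real. Take a basis in which $D=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $\det(Q+tD)=q_{11}q_{22}-(q_{12}+t)^2$ has no real zero, so $q_{11}q_{22}<0$. The plane thus contributes exactly one to $n_+(Q+tD)$ for every real $t$, and it contains a vector with $D[z]=0$ and $Q[z]>0$.

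On each line choose $z$ with $D[z]=\pm1$. Put it in the set $\mathcal P_\pm$ if $Q[z]>0$ and in the set $\mathcal S_\pm$ if $Q[z]<0$, where the subscript is the sign of $D[z]$. Form a list consisting of the $\nu$ vectors found in the planes and the vectors of $\mathcal P_+\cup\mathcal P_-$. It has $n_+(Q)$ members.

\emph{Pairing.} Let $a_1\ge a_2\ge\cdots$ be the values of $Q$ on $\mathcal P_-$, and let $b_1\le b_2\le\cdots$ be the values of $-Q$ on $\mathcal S_+$. For $t\ge0$,
\[
n_+(Q+tD)=\nu+|\mathcal P_+|+\#\{l:a_l>t\}+\#\{l:b_l<t\}.
\]
Hence the last two terms add up to at least $h_+=\max\{0,k_+-\nu-|\mathcal P_+|\}$. Taking $t=0$ and $t$ large shows that each of the two sequences has at least $h_+$ terms. Moreover,
\[
a_l>b_{h_++1-l},\qquad l=1,\dots,h_+ ,
\]
since otherwise the two terms would add up to at most $(l-1)+(h_+-l)<h_+$ at $t=a_l$. For each such $l$, add the vector belonging to $b_{h_++1-l}$ to the member of the list belonging to $a_l$. The new member has $D[z]=0$ and $Q[z]>0$.

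In the same way, using $Q-tD$, add distinct vectors of $\mathcal S_-$ to $h_-=\max\{0,k_--\nu-|\mathcal P_-|\}$ members from $\mathcal P_+$, so that these also have $D[z]=0$ and $Q[z]>0$. The two pairings use disjoint sets of lines. The members of the resulting list are therefore mutually orthogonal for both forms, and $Q$ is positive on each. Of these members, $\nu+|\mathcal P_+|+h_+\ge k_+$ have $D[z]\ge0$, and $\nu+|\mathcal P_-|+h_-\ge k_-$ have $D[z]\le0$.

\emph{Reduction of the dimension.} Suppose that the list has more than $\ell$ members. If one has $D[z]=1$ and another has $D[z]=-1$, replace the two by their sum. This changes neither count. Otherwise, one of the counts equals the length of the list and so exceeds $\ell$. In that case delete a member with $D[z]\ne0$, or any member if there is none. Both counts remain at least $k_+$ and $k_-$, respectively. When $\ell$ members are left, their span has the required properties.
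\end{proof}

\section{An Eckart--Young theorem for the GSVD and its consequences}\label{sec:distance}

\subsection{The distance formula}

For free indices $i\le j$ and $\lambda\in(0,1)$, let $\mathcal M_{ij}(\lambda)$ be the set of regular pairs $C'$ of the given dimensions with $\lambda_i(C')=\dots=\lambda_j(C')=\lambda$.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be any real pair, regular or not. Let $i\le j$ be free, let $\lambda\in(0,1)$, and put $c=\sqrt\lambda$, $s=\sqrt{1-\lambda}$ and $d=\max\{d_i(\lambda),d_j(\lambda)\}$. Then
\begin{equation}\label{dist}
\inf_{C'\in\mathcal M_{ij}(\lambda)}\|C'-C\|=d .
\end{equation}
Furthermore, every $(A+E,B+F)\in\mathcal M_{ij}(\lambda)$ satisfies
\begin{equation}\label{budget}
s\|E\|+c\|F\|\ge d .
\end{equation}
Conversely, if $\epsilon_A,\epsilon_B>0$ and $s\epsilon_A+c\epsilon_B>d$, then there is such a pair with $\|E\|<\epsilon_A$ and $\|F\|<\epsilon_B$.
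\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and set
\[
D=D_\lambda,\qquad Q=\epsilon^2I-CC^T,\qquad k_+=m_2+j-n,\qquad k_-=m_1-i+1 .
\]
Since $i$ and $j$ are free, $1\le k_\pm\le m-n$.

\emph{Step 1: an inertia criterion for $d<\epsilon$.} Eliminating the last diagonal block gives
\[
n_+(\epsilon I\pm G(\alpha,\lambda))=n+n_+(Q\pm\alpha\epsilon D).
\]
Thus $g_j(\alpha,\lambda)>-\epsilon$ if and only if $n_+(Q+\alpha\epsilon D)\ge k_+$. Likewise, $g_i(\alpha,\lambda)<\epsilon$ if and only if $n_+(Q-\alpha\epsilon D)\ge k_-$. Since $g_i\ge g_j$, we obtain
\begin{equation}\label{criterion}
d<\epsilon\iff n_+(Q\pm tD)\ge k_\pm\quad\text{for all }t>0 .
\end{equation}

\emph{Step 2: weights do not change the criterion.} Let $W=\diag(w_1I_{m_1},w_2I_{m_2})$, where $w_1,w_2>0$ and
\begin{equation}\label{weights}
s^2w_1^2+c^2w_2^2=1 .
\end{equation}
These are exactly the matrices $W=(I+\xi D)^{1/2}$ with $-s^{-2}<\xi<c^{-2}$. The matrix
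\[
Q_W=\epsilon^2W^2-CC^T=Q+\xi\epsilon^2D
\]
is positive definite on $\mathcal N(C^T)$. Hence $n_+(Q+tD)\ge m-n\ge k_\pm$ on the whole interval $-\epsilon^2s^{-2}<t<\epsilon^2c^{-2}$, which contains both $0$ and $\xi\epsilon^2$. Consequently, \eqref{criterion} is equivalent to
\begin{equation}\label{criterionW}
n_+(Q_W\pm tD)\ge k_\pm\quad\text{for all }t\ge0 .
\end{equation}

\emph{Step 3: the weighted distance.} By \Cref{lem:inertia}, a regular $C'$ has $\lambda_j(C')\ge\lambda$ if and only if $D$ has at least $k_+$ nonnegative eigenvalues on $\mathcal N(C'^T)$. It has $\lambda_i(C')\le\lambda$ if and only if $D$ has at least $k_-$ nonpositive eigenvalues there. The two conditions together say that $C'\in\mathcal M_{ij}(\lambda)$.

Suppose that $C'\in\mathcal M_{ij}(\lambda)$ and $\|W^{-1}(C'-C)\|<\epsilon$. For $0\ne z\in\mathcal N(C'^T)$ we have $\|C^Tz\|=\|(C'-C)^Tz\|<\epsilon\|Wz\|$. So $Q_W$ is positive definite on $\mathcal N(C'^T)$. This space contains a $k_\pm$-dimensional subspace on which $\pm D$ is positive semidefinite, and \eqref{criterionW} follows.

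Conversely, assume \eqref{criterionW}, and apply \Cref{lem:forms} to $D$ and $Q_W$ with $\ell=m-n$. Let $Z'$ be a basis matrix of the resulting subspace with $Z'^TW^2Z'=I$. Positive definiteness of $Q_W$ there means that $\|Z'^TC\|<\epsilon$. The matrix $C''=C-W^2Z'Z'^TC$ satisfies
\[
Z'^TC''=0,\qquad \|W^{-1}(C''-C)\|=\|Z'^TC\|<\epsilon .
\]
Its columns lie in the $n$-dimensional space $\mathcal N(Z'^T)$, and an arbitrarily small change turns them into a basis of that space. We obtain a regular $C'$ with $\|W^{-1}(C'-C)\|<\epsilon$ and $\mathcal N(C'^T)=\mathrm{span}\{Z'\}$. Hence $C'\in\mathcal M_{ij}(\lambda)$.

Since $\epsilon$ was arbitrary, we have proved that
\begin{equation}\label{distW}
\inf_{C'\in\mathcal M_{ij}(\lambda)}\|W^{-1}(C'-C)\|=d\qquad\text{for every $W$ satisfying \eqref{weights}.}
\end{equation}
The case $W=I$ is \eqref{dist}.

\emph{Step 4: separate bounds.} Let $(A+E,B+F)\in\mathcal M_{ij}(\lambda)$, $e>\|E\|$, $f>\|F\|$ and $t=se+cf$. The weights $w_1^2=e/(st)$ and $w_2^2=f/(ct)$ satisfy \eqref{weights}. Then \eqref{distW} gives $d^2\le e^2/w_1^2+f^2/w_2^2=t^2$, which proves \eqref{budget}.

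Now fix $\nu>0$. Taking $w_2$ small in \eqref{distW}, and noting that $w_1<1/s$, we reach $\mathcal M_{ij}(\lambda)$ by a perturbation with
\begin{equation}\label{Aonly}
\|E\|<d/s+\nu,\qquad\|F\|<\nu .
\end{equation}
Symmetrically, we reach it by one with $\|E\|<\nu$ and $\|F\|<d/c+\nu$. If $s\epsilon_A>d$, then \eqref{Aonly} with small $\nu$ proves the last assertion.

Otherwise choose $0<e<\epsilon_A$ with $se+c\epsilon_B>d$. Add to $C$ the fraction $se/d<1$ of the perturbation \eqref{Aonly}. By \eqref{budget}, applied to the rest of that perturbation, the value of $d$ for the new pair is at most $d-se+2\nu$. Apply the symmetric form of \eqref{Aonly} to the new pair. The total perturbations then satisfy
\[
\|E\|<e+2\nu,\qquad\|F\|<(d-se+2\nu)/c+2\nu .
\]
For small $\nu$ these bounds are less than $\epsilon_A$ and $\epsilon_B$.
\end{proof}

\begin{remark}
The lower bound in \eqref{dist} is Weyl's inequality for $G(\alpha,\lambda)$. The content of the theorem is that the best $\alpha$ makes this inequality exact, and that values on both sides of $\lambda$ can be moved to $\lambda$ simultaneously at no extra cost. No global optimization over $\alpha$ is needed to evaluate $d$. The inertias in \eqref{criterion} change only where $Q\pm tD$ is singular, so at most $m+2$ inertia computations decide whether $d<\epsilon$, and bisection on $\epsilon$ gives $d$.
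\end{remark}

The case $i=j$ gives the best possible perturbation bound for each generalized singular value.

\begin{corollary}\label{cor:range}
Let $j$ be free, $\lambda\in(0,1)$, $\epsilon>0$ and $Q=\epsilon^2I-CC^T$. There is a regular $C'$ with $\|C'-C\|<\epsilon$ and $\lambda_j(C')=\lambda$ if and only if
\[
\eig_{m_2+j}(\Pi-tQ)<\lambda<\eig_{m_2+j-n}(\Pi+tQ)\qquad\text{for all }t>0 .
\]
\end{corollary}

\begin{proof}
Take $i=j$ in \eqref{dist} and \eqref{criterion}, divide $Q\pm tD$ by $t$, and replace $t$ by $1/t$.
\end{proof}

\subsection{The distance to a collision}

\begin{theorem}\label{thm:sep}
Let $C$ be regular, and let $i<j$ be free with $\lambda_i>\lambda_j$. There is a $\lambda_*\in(\lambda_j,\lambda_i)$ such that
\[
\sep(i,j)=d_i(\lambda_*)=d_j(\lambda_*)=\max_{\lambda_j<\lambda<\lambda_i}\min\{d_i(\lambda),d_j(\lambda)\}.
\]
\end{theorem}

\begin{proof}
Let $\lambda\in(\lambda_j,\lambda_i)$, and let $C'$ be regular with $\lambda_i(C')=\lambda_j(C')$. If this common value is at most $\lambda$, then by \Cref{lem:inertia} the eigenvalue $g_i(\alpha,\lambda)$ is positive for $C$ and nonpositive for $C'$, for every $\alpha$. Weyl's inequality gives $\|C'-C\|\ge d_i(\lambda)$. Otherwise, the same argument gives $\|C'-C\|\ge d_j(\lambda)$. Thus $\sep(i,j)\ge\min\{d_i(\lambda),d_j(\lambda)\}$.

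On $(\lambda_j,\lambda_i)$ both functions are positive and continuous, $d_i$ is nonincreasing, and $d_j$ is nondecreasing. We claim that $d_i(\lambda)\to0$ as $\lambda\uparrow\lambda_i$. If $\lambda_i<1$, this follows from continuity. If $\lambda_i=1$, it follows from \eqref{gbounds}, which gives $d_i(\lambda)^2\le\|C\|^2(1-\lambda)/\lambda$. Similarly, $d_j(\lambda)\to0$ as $\lambda\downarrow\lambda_j$. The two functions therefore agree at some $\lambda_*$. By \Cref{thm:main}, $\sep(i,j)$ is at most their common value.
\end{proof}

Thus two generalized singular values can be made to collide as soon as their individual ranges in \Cref{cor:range} overlap. We next compare $\sep$ with the usual gap. The first estimate below is the classical one \cite{paige,sun83}.

\begin{proposition}\label{prop:estimates}
Under the assumptions of \Cref{thm:sep},
\begin{equation}\label{classical}
\sep(i,j)\ge\sv_n(C)\,\sin\frac{\theta_j-\theta_i}{2}.
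\end{equation}
If $j=i+1$, $\Delta=\lambda_i-\lambda_j$ and $\lambda=(\lambda_i+\lambda_j)/2$, then
\begin{equation}\label{explicit}
\frac1{\sep(i,j)}\le\frac{3}{\sqrt\Delta}\,\big\|X|\Lambda-\lambda I|^{-1/2}\big\| .
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi=(\theta_j-\theta_i)/2$ and $\|C'-C\|<\sv_n(C)\sin\phi$. Then the angle between $Cx$ and $C'x$ is less than $\phi$, uniformly in $x\ne0$. The $\theta_l$ are the min-max values of the angle between $Cx$ and $\mathbb R^{m_1}\times\{0\}$. Each of them therefore changes by less than $\phi$, which proves \eqref{classical}.

For \eqref{explicit}, denote the norm on the right by $\mu$ and put $h=\Delta/2$. From \eqref{blocks} and $\|\lambda(1-\lambda)D_\lambda^{-1}\|\le1$ we get
\[
\|R_{11}(\lambda)\|\le1/h,\qquad\|R_{12}(\lambda)\|\le\mu/\sqrt h,\qquad\|R_{22}(\lambda)\|\le\mu^2/4 .
\]
With $\alpha=2/(\mu\sqrt h)$, \eqref{inverse} gives $\|G(\alpha,\lambda)^{-1}\|\le3\mu/(2\sqrt h)\le3\mu/\sqrt\Delta$. Hence $d_i(\lambda)$ and $d_j(\lambda)$ are at least $\sqrt\Delta/(3\mu)$, and \Cref{thm:sep} applies.
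\end{proof}

\subsection{An example}

Neither first-order theory nor \eqref{classical} gives the order of $\sep$ in general. Let $0<\Delta\le1/4$ and $\kappa\ge1$, and take $A=\diag(w_lc_l)$ and $B=\diag(w_ls_l)$ of order three, with
\[
(\lambda_1,\lambda_2,\lambda_3)=(\tfrac12+\Delta,\tfrac12,\tfrac14),\qquad(w_1,w_2,w_3)=(1,1,\kappa^{-1}).
\]
We write $\asymp$ for equality up to absolute constant factors. For $\lambda\in(\lambda_2,\lambda_1)$, the matrix $G(\alpha,\lambda)$ splits into three blocks of order three. The $l$th block has determinant $\alpha w_l^2(\lambda-\lambda_l)$, and its two extreme eigenvalues have moduli $\asymp\alpha+w_l$. Its middle eigenvalue thus has the sign of $\lambda_l-\lambda$ and modulus $\asymp|\lambda-\lambda_l|\min\{\alpha,w_l^2/\alpha\}$. By interlacing, the three middle eigenvalues in decreasing order are $g_1,g_2,g_3$. Maximizing over $\alpha$ gives
\[
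d_1(\lambda)\asymp\lambda_1-\lambda,\qquad d_2(\lambda)\asymp\min\{\lambda-\lambda_2,\ \sqrt{\lambda-\lambda_2}/\kappa\},
\]
and therefore $\sep(1,2)\asymp\min\{\Delta,\sqrt\Delta/\kappa\}$.

Take $\kappa=1/\Delta$. Since $\|x_1\|=\|x_2\|=1$, the individual condition numbers suggest a distance of order $\Delta$. The bound \eqref{classical} gives only $\Delta^2$. The true order is $\Delta^{3/2}$, as \eqref{explicit} predicts.

\section{A partial GSVDsolver and its cost}\label{sec:solver}

In this section $C$ is regular and $\|C\|\le1$. We work in exact arithmetic and count the products of $A$, $B$, $A^T$ and $B^T$ with real vectors.

\subsection{The shifted linear systems}

A rational filter needs the matrices $(A^TA-\zeta H)^{-1}$. By \eqref{inverse} and \eqref{blocks}, they can be applied by solving systems with $G(\alpha,\zeta)$ for any $\alpha$. We show that, for a suitable $\alpha$, the inverse of $G(\alpha,\zeta)$ is of size $1/\sep$ apart from a term of low rank. This is not immediate from \Cref{thm:sep}, because $d_i(\lambda_*)$ and $d_j(\lambda_*)$ may be attained at very different values of $\alpha$, and $\lambda_*$ is unknown.

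\begin{lemma}\label{lem:resolvent}
Let $i<j$ be free, $r=j-i-1$, $\Delta=\lambda_i-\lambda_j$ and $0<\epsilon\le\min\{1,\sep(i,j)\}$. Then $\Delta\ge\epsilon^2$, and $\sv_n(C)\ge\epsilon/4$ if $r=0$. Moreover, suppose that
\[
\rho\ge\Delta/12,\qquad\lambda_j+\rho\le\tau\le\lambda_i-\rho,\qquad y>0,\qquad\zeta=\tau+\mathrm iy .
\]
Then, with $K_0=5050$,
\begin{equation}\label{resolvent}
\sv_{9r+1}\Big(G\big(\tfrac{\epsilon}{\rho+y},\zeta\big)^{-1}\Big)\le\frac{K_0}{\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
By \Cref{thm:sep}, there are $\lambda_*\in(\lambda_j,\lambda_i)$ and $\alpha_1,\alpha_2>0$ with $g_i(\alpha_1,\lambda_*)\ge\epsilon$ and $g_j(\alpha_2,\lambda_*)\le-\epsilon$. Put $\eta_k=\epsilon/\alpha_k$. \Cref{lem:g} gives
\[
\epsilon^2\lambda_*\le\eta_1\le\lambda_i-\lambda_*,\qquad\epsilon^2(1-\lambda_*)\le\eta_2\le\lambda_*-\lambda_j .
\]
Here the lower bounds come from \eqref{gbounds}. The upper bounds come from the Lipschitz property, or from \eqref{gbounds} when $\lambda_i=1$ or $\lambda_j=0$. Adding the two relations gives $\Delta\ge\epsilon^2$.

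\emph{One value of $\alpha$ for both indices.} Interchanging $A$ and $B$ and replacing $\lambda$ by $1-\lambda$ turns $G$ into a matrix orthogonally similar to $-G$. In this step we may therefore assume that $\eta_1\ge\eta_2$. Choose $t\in[\lambda_*+\eta_1/4,\lambda_*+3\eta_1/4]$ different from all $\lambda_l$. The Lipschitz property gives $g_i(\alpha_1,t)\ge\epsilon/4$.

For the index $j$, define
\[
M(\lambda,\nu)=\begin{bmatrix}D_\lambda&C\\C^T&\nu I\end{bmatrix}.
\]
In the semidefinite order it decreases with $\lambda$ and increases with $\nu$. Also, $G(\alpha,\lambda)+\gamma I$ is congruent to $M(\lambda-\gamma/\alpha,\gamma\alpha)$. Therefore
\begin{align*}
n_+\big(G(\alpha_1,t)+\tfrac\epsilon4I\big)&=n_+\big(M(t-\tfrac{\eta_1}4,\tfrac{\epsilon^2}{4\eta_1})\big)\le n_+\big(M(\lambda_*-\eta_2,\tfrac{\epsilon^2}{\eta_2})\big)\\
&=n_+\big(G(\alpha_2,\lambda_*)+\epsilon I\big)<m_2+j ,
\end{align*}
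that is, $g_j(\alpha_1,t)\le-\epsilon/4$.

In either case we have found $t\in(\lambda_j,\lambda_i)$ and $\alpha\ge\epsilon/\Delta$ such that $G(\alpha,t)$ is nonsingular and has at most $r$ eigenvalues in $(-\epsilon/4,\epsilon/4)$. By \eqref{inverse},
\begin{equation}\label{att}
\sv_{r+1}(R_{12}(t))\le4/\epsilon,\qquad\sv_{r+1}(R_{22}(t))\le4\Delta/\epsilon^2 .
\end{equation}
Since $C^TR_{12}(t)=I$, this gives $\sv_n(C)\ge\epsilon/4$ when $r=0$.

\emph{From $t$ to $\zeta$.} Put $h=\rho+y$, so that $\Delta\le12h$ and $|\zeta-t|\le12h$. At most $r$ eigenvalues of $Z^T\Pi Z$ lie in $(\lambda_j,\lambda_i)$, and the others are at distance at least $h/2$ from $\zeta$. Thus $\sv_{r+1}(R_{11}(\zeta))\le2/h$. The resolvent identity for $G(1,\cdot)$ gives
\begin{align*}
R_{12}(\zeta)&=\big(I+(\zeta-t)R_{11}(\zeta)\big)R_{12}(t),\\
R_{22}(\zeta)&=R_{22}(t)+(\zeta-t)R_{12}(\zeta)^TR_{12}(t).
\end{align*}
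Recall that $\sv_{k+l+1}$ of a sum or a product of two matrices is at most the sum or the product of their $\sv_{k+1}$ and $\sv_{l+1}$. With \eqref{att} we obtain
\[
\sv_{2r+1}(R_{12}(\zeta))\le100/\epsilon,\qquad\sv_{4r+1}(R_{22}(\zeta))\le(48+4800)h/\epsilon^2 .
\]
Adding the four blocks of \eqref{inverse} with $\alpha=\epsilon/h$ proves \eqref{resolvent}, since $2+100+100+4848=K_0$.
\end{proof}

The parameter $\alpha$ can be large, so we scale the rows. Define
\begin{equation}\label{Ghat}
\widehat G=T^{-1}G(\alpha,\zeta),\qquad T=\diag\big((1+\alpha|\zeta|)I_{m_1},\,(1+\alpha|1-\zeta|)I_{m_2},\,I_n\big).
\end{equation}
Then $\|\widehat G\|\le2$. Let $G_0$ be the off-diagonal part of $G=G(\alpha,\zeta)$. We have $T=I+(G-G_0)U$ for a diagonal unitary $U$, and hence $\widehat G^{-1}=U+G^{-1}(I-G_0U)$. In the situation of \eqref{resolvent}, it follows that
\begin{equation}\label{outliers}
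\widehat G\text{ has at most $9r$ singular values below }\gamma:=\epsilon/(3K_0).
\end{equation}
We regard $\widehat G$ as a real matrix $\mathcal G$ of order $2(m+n)$. This doubles the multiplicity of each singular value.

The small singular values are handled by random augmentation; cf.\ \cite{chen}. Let $\psi$ be the Chebyshev polynomial of degree $\ell$ for $[\gamma^2,4]$, normalized by $\psi(0)=1$. Let $\Xi$ be a matrix with $k\le2(m+n)$ columns. For a right-hand side $f$, put $v_0=(I-\psi(\mathcal G^T\mathcal G))\mathcal G^{-1}f$, and let
\begin{equation}\label{solve}
v\ \text{ minimize }\ \|f-\mathcal Gv\|\ \text{ over }\ v_0+\mathrm{span}\{\psi(\mathcal G^T\mathcal G)\Xi\}.
\end{equation}
The vector $v_0$ is obtained by applying the polynomial $(1-\psi(x))/x$ in $\mathcal G^T\mathcal G$ to $\mathcal G^Tf$. Hence \eqref{solve} costs $O(\ell(k+k'))$ products for $k'$ right-hand sides.

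\begin{lemma}\label{lem:solve}
Suppose that $\mathcal G$ is nonsingular, that $\|\mathcal G\|\le2$, and that at most $k$ of its singular values are below $\gamma$. Let $V$ consist of right singular vectors for the $k$ smallest ones. If $V^T\Xi$ is nonsingular, then
\[
\|f-\mathcal Gv\|\le4e^{-\ell\gamma}\big(1+\|\Xi\|\|(V^T\Xi)^{-1}\|\big)\|\mathcal G^{-1}\|\|f\| .
\]
\end{lemma}

\begin{proof}
Let $v_*=\mathcal G^{-1}f$ and $z=(V^T\Xi)^{-1}V^Tv_*$. The vector $v_0+\psi(\mathcal G^T\mathcal G)\Xi z$ is admissible in \eqref{solve}, and its error is $\psi(\mathcal G^T\mathcal G)(v_*-\Xi z)$. The vector $v_*-\Xi z$ is orthogonal to $V$, and $|\psi|\le2e^{-\ell\gamma}$ on $[\gamma^2,4]$. The bound follows.
\end{proof}

\subsection{The solver}

Write $[a,b]=[c_{\min}^2,c_{\max}^2]$ and $\omega=\min\{a,1-b\}$. The inputs are an integer $1\le p\le n$, a number $\epsilon\in(0,1]$, a bound $\kappa\ge1/\sv_n(C)$, a tolerance $\delta\in(0,\omega/2]$ and a failure probability $\vartheta\in(0,1)$. Set
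\[
N=\frac{m\kappa}{\epsilon\delta\vartheta}.
\]
The absolute constants $K_1,\dots,K_4$ will be fixed, in this order, in the proof of \Cref{thm:solver}.

We approximate the sign function by a trapezoidal rule \cite{trefethen}. With $\chi=1/(K_2\ln N)$ and $y_l=e^{l\chi}$ for $|l|\le\lceil\chi^{-2}\rceil$, put
\[
\varphi(x)=\frac{2\chi}{\pi}\sum_ly_l\operatorname{Re}\frac1{x-\mathrm iy_l}=\sign(x)\,\frac\chi\pi\sum_l\operatorname{sech}(l\chi-\ln|x|).
\]
By Poisson summation, extending the last sum to all integers gives $\sign(x)(1+O(e^{-\pi^2/\chi}))$. For $0<|x|\le1$ the omitted terms contribute $O(N^{-K_2}/|x|)$. Hence
\begin{equation}\label{quad}
|\varphi(x)-\sign(x)|=O(N^{K_1-K_2})\qquad\text{for }N^{-K_1}\le|x|\le1 .
\end{equation}

\Cref{alg:solver} tries logarithmically many cut points near each end of the interval. It keeps those at which all the linear systems have been solved accurately.

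\begin{algorithm}
\caption{A partial GSVDsolver based on $G(\alpha,\zeta)$}\label{alg:solver}
\begin{algorithmic}[1]
\REQUIRE{$(A,B)$, $[a,b]$, $p$, $\epsilon$, $\kappa$, $\delta$, $\vartheta$.}
\ENSURE{Approximate GSVD components $(\hat c,\hat s,\hat u,\hat v,\hat x)$.}
\STATE{Draw independently a number $u$, uniform on $[1,2]$, and standard Gaussian matrices $\Omega\in\mathbb R^{m\times(p+1)}$ and $\Xi\in\mathbb R^{2(m+n)\times k}$, where $k=\min\{18p,2(m+n)\}$.}
\FOR{$\rho=2^{-3},2^{-4},\dots$ with $\rho\ge\epsilon^2/12$, and each $\tau\in\{a\pm u\rho,\,b\pm u\rho\}\cap(0,1)$}
\STATE{For each node $y_l$, set $\zeta_l=\tau+\mathrm iy_l$ and $\alpha_l=\epsilon/(\rho+y_l)$. Apply \eqref{solve}, with $\ell=\lceil K_4\epsilon^{-1}\ln N\rceil$, to the matrix \eqref{Ghat} and the right-hand sides $\left[\begin{smallmatrix}0\\C^T\Omega\end{smallmatrix}\right]$. Let $X_l$ be the last $n$ rows of the complex result.}
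\STATE{If all the relative residual norms are at most $N^{-K_3}$, accept $\tau$ and set
\[
\Phi_\tau=\frac{2\chi}\pi\sum_ly_l\operatorname{Re}\frac{X_l}{\alpha_l\zeta_l(1-\zeta_l)} .
\]}
\ENDFOR
\FOR{each two consecutive accepted points $\tau<\tau'$}
\STATE{Set $\Phi=(\Phi_\tau-\Phi_{\tau'})/2$. Let $V_q$ consist of the $q$ right singular vectors of $C\Phi$ whose singular values exceed $N^{-K_1}/2$.}
\STATE{If $1\le q\le p$, compute the Ritz pairs $(\hat c^2,\hat x)$ of $(A^TA,H)$ on $\mathrm{span}\{\Phi V_q\}$, with $H$-orthonormal $\hat x$. Return those with $\hat c^2\in[a-\delta,b+\delta]$, together with $\hat s=\sqrt{1-\hat c^2}$, $\hat u=A\hat x/\hat c$ and $\hat v=B\hat x/\hat s$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last step is mathematically equivalent to the projection method of \cite[section 2.2]{jiazhang}, with the left subspaces obtained by applying $A$ and $B$ to the right one.

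\subsection{A cost analysis}

\begin{theorem}\label{thm:solver}
Let $C$ be regular with $\|C\|\le1$, and let the inputs be as above. Suppose that the values in $[a,b]$ are $\lambda_{i_1},\dots,\lambda_{i_2}$, where $i_1\le i_2$. Suppose also that there are free indices $j_1<i_1$ and $j_2>i_2$ with
\begin{equation}\label{assumption}
j_2-j_1-1\le p,\qquad\sep(j_1,i_1)\ge\epsilon,\qquad\sep(i_2,j_2)\ge\epsilon .
\end{equation}
\Cref{alg:solver} uses
\[
O\Big(\frac p\epsilon\,\ln^4N\Big)
\]
products and stores $O(p\ln N)$ vectors of length $O(m)$. With probability at least $1-\vartheta$, its outputs can be labeled by distinct indices $j$, among which are all of $i_1,\dots,i_2$, so that
\[
|\hat c_j^2-c_j^2|\le\delta,\qquad A\hat x_j=\hat c_j\hat u_j,\qquad B\hat x_j=\hat s_j\hat v_j,\qquad\|\hat s_jA^T\hat u_j-\hat c_jB^T\hat v_j\|\le\delta ,
\]
and so that the Gram matrices of the $\hat u_j$, of the $\hat v_j$ and of the $C\hat x_j$ differ from the identity by at most $\delta$ in each entry.
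\end{theorem}

\begin{proof}
There are $O(\ln N)$ cut points and $O(\ln^2N)$ nodes for each of them. Each node costs $O(p\ell)$ products, and only the matrices $\Phi_\tau$ have to be kept. This gives the cost and the storage.

\emph{Random events.} A standard Gaussian $k'\times k''$ matrix $\Gamma$ satisfies $\Pr(\|\Gamma\|\ge x)\le k'k''/x^2$ by Markov's inequality. If it is square, then $\Pr(\|\Gamma^{-1}\|\ge x)\le2.35\sqrt{k'}/x$ by \cite[Theorem 3.3]{sst}. Each cut point has density at most $12/\epsilon^2$. For an index set $J$, let $Y_J$ consist of the corresponding columns of $Y$, so that $Y_J^T\Omega$ is standard Gaussian. By a union bound we can fix $K_1$ such that, with probability at least $1-\vartheta/2$:
\begin{enumerate}
\item every cut point is at distance at least $N^{-K_1}$ from every $\lambda_j$;
\item $\|\Omega\|\le N^{K_1}$;
\item $\sv_{\min\{|J|,p+1\}}(Y_J^T\Omega)\ge N^{-K_1}$ for each of the at most $n^2$ nonempty sets $J$ of consecutive indices.
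\end{enumerate}
We assume these events from now on.

\emph{Every accepted point is accurate.} With exact solutions, \eqref{inverse} and \eqref{blocks} would give $\Phi_\tau=X\varphi(\Lambda-\tau I)Y^T\Omega$. The numbers $y_l^{\pm1}$ and $\alpha_l^{\pm1}$ are bounded by a power of $N$ that depends only on $K_2$. By \eqref{inverse} and \eqref{blocks}, the same is true of $\|\mathcal G^{-1}\|$ and of the weights in $\Phi_\tau$. Given $K_2$, we can therefore fix $K_3$ so that accepted residuals change $\Phi_\tau$ by at most $N^{-K_2}$. With \eqref{quad}, every accepted $\tau$ then satisfies
\begin{equation}\label{accepted}
\|C\Phi_\tau-Y\sign(\Lambda-\tau I)Y^T\Omega\|\le\xi,\qquad\xi=O(N^{2K_1-K_2}),
\end{equation}
with an absolute implied constant. Put $\xi'=2N^{K_1}\xi$. Since $\omega\delta\ge N^{-2}$, we can fix $K_2$ so that $4\xi'/\omega\le\delta$. In particular, $\xi<N^{-K_1}/2$.

\emph{Extraction.} Let $\tau<\tau'$ be consecutive accepted points, and let $J=\{j:\tau<\lambda_j<\tau'\}$. By \eqref{accepted}, $\|C\Phi-Y_JY_J^T\Omega\|\le\xi$. The third event then gives $q=\min\{|J|,p+1\}$. So the projection is carried out exactly when $1\le|J|\le p$.

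In that case, write the $q$ leading left singular vectors of $C\Phi$ as $YS$, where $S\in\mathbb R^{n\times q}$ has orthonormal columns. Then $\mathrm{span}\{\Phi V_q\}=\mathrm{span}\{XS\}$ and $\|(I-Y_JY_J^T)YS\|\le\xi'$. Let $P_J$ be the coordinate projector for $J$. Since $q=|J|$, we get $\|SS^T-P_J\|\le\xi'$, and therefore
\[
\|SS^T\Lambda SS^T-P_J\Lambda P_J\|\le2\xi',\qquad\|(I-SS^T)\Lambda S\|\le2\xi' .
\]
The Ritz pairs are $(\hat c^2,XSz)$, where $(\hat c^2,z)$ runs through orthonormal eigenpairs of $S^T\Lambda S$. By the first inequality, the $\hat c^2$ match the $\lambda_j$ with $j\in J$ to within $2\xi'\le\delta$. For a returned pair we have $\hat c^2,\hat s^2\ge\omega/2$. Since $\|X^{-1}\|=\|C\|\le1$, the second inequality gives
\[
\|\hat sA^T\hat u-\hat cB^T\hat v\|=\frac{\|X^{-T}(\Lambda-\hat c^2I)Sz\|}{\hat c\hat s}\le\frac{4\xi'}{\omega}\le\delta .
\]
Outputs from the same set $J$ satisfy the orthonormality relations exactly. For outputs from disjoint sets $J$ and $J'$, we have $|z^TS^TLS'z'|\le2\xi'$ for each of $L=\Lambda$, $I-\Lambda$ and $I$. The corresponding Gram entries are thus at most $4\xi'/\omega\le\delta$ in modulus.

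\emph{No wanted component is missed.} Take $(i,j)=(j_1,i_1)$ and $\Delta=\lambda_i-\lambda_j$. By \Cref{lem:resolvent}, $\Delta\ge\epsilon^2$. The algorithm therefore uses a $\rho$ with $\Delta/12<\rho\le\Delta/6$. The point $b$ lies in $[\lambda_j,\lambda_i]$, and its distance from one of the two ends is at least $\Delta/2\ge3\rho$. Hence one of the points $b\pm u\rho$, which we call $\tau_+$, lies in $[\lambda_j+\rho,\lambda_i-\rho]$. The same argument with $(i,j)=(i_2,j_2)$ and the point $a$ gives a cut point $\tau_-$.

In both cases $r\le p$. By \eqref{outliers}, \Cref{lem:solve} applies at every node of $\tau_+$ and $\tau_-$. The matrices $V$ in that lemma are independent of $\Xi$, so each $V^T\Xi$ is standard Gaussian. With probability at least $1-\vartheta/2$, all the factors $\|\Xi\|\|(V^T\Xi)^{-1}\|$ are then bounded by a fixed power of $N$. We finally fix $K_4$ so that the bound in \Cref{lem:solve} is at most $N^{-K_3}\|f\|$. Then $\tau_-$ and $\tau_+$ are accepted.

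Now
\[
\lambda_{j_2}<\tau_-<\lambda_{i_2}\le\lambda_{i_1}<\tau_+<\lambda_{j_1}.
\]
So $(\tau_-,\tau_+)$ contains all the wanted values and at most $p$ values in total. Every wanted index thus belongs to a set $J$ with $|J|\le p$, and its Ritz approximation is returned.
\end{proof}

\begin{corollary}\label{cor:illposed}
Let $C$ be regular with $\|C\|\le1$, let $i_1,\dots,i_2$ be the wanted indices, and let $i_1-1$ and $i_2+1$ be free. Suppose that $n_{gv}$ is given, together with an $\epsilon\in(0,1]$ such that no perturbation of norm less than $\epsilon$ makes a wanted value collide with an unwanted one. Then the conclusions of \Cref{thm:solver} can be achieved with
\[
O\Big(\frac{n_{gv}}{\epsilon}\,\ln^4\frac{m}{\epsilon\delta\vartheta}\Big)
\]
products.
\end{corollary}

\begin{proof}
Take $j_1=i_1-1$, $j_2=i_2+1$ and $p=n_{gv}$. By \Cref{lem:resolvent} with $r=0$, we may take $\kappa=4/\epsilon$.
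\end{proof}

\begin{remark}
Let $\mathrm{gap}=\min\{\theta_{i_1}-\theta_{j_1},\,\theta_{j_2}-\theta_{i_2}\}$. By \eqref{classical}, the separation conditions in \eqref{assumption} always hold with $\epsilon=\sin(\mathrm{gap}/2)/\kappa$. So \Cref{thm:solver} contains the estimate $p\kappa/\mathrm{gap}$, up to logarithmic factors.

It can be much better. In the setting of \Cref{cor:illposed}, let $\Delta$ be the smaller of the two gaps in the $\lambda_j$ that bound the wanted values. Suppose that the columns of $X$ whose values lie within a fixed distance of these gaps form a matrix of norm $O(1)$. Then \eqref{explicit} allows
\[
1/\epsilon=O\big(1/\Delta+\kappa/\sqrt\Delta\big).
\]
For an interval away from $0$ and $1$ and for $\kappa\ge\Delta^{-1/2}$, this is smaller than $\kappa/\mathrm{gap}$ by a factor of order $\sqrt\Delta$.
\end{remark}

\begin{remark}
If no free index is available on one side of the interval, we can pass to the pair $(\diag(A,1,0),\diag(B,0,1))$ and append zero rows until all indices are free. This adds only the trivial values $1$ and $0$. \Cref{thm:solver} then applies, with the separations of the enlarged pair.
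\end{remark}

We finally show that the dependence on $\epsilon$ is the right one. We use the following case of a theorem of Derezi\'nski, Epperly and Meyer \cite[Theorem 2.8]{dem}. Let $n_0$ be at least a sufficiently large constant times $\kappa_0^{14}$. Suppose that a randomized algorithm solves every symmetric system of order $n_0$ and condition number at most $\kappa_0$ to relative residual $1/n_0$, with probability at least $5/6$. Then it needs at least $\frac18\kappa_0\ln n_0$ matrix-vector products.

\begin{proposition}\label{prop:lower}
For no fixed $\nu<1$ and $K$ can a randomized algorithm that accesses the pair only through products achieve the conclusions of \Cref{cor:illposed}, even for $n_{gv}=1$, with $O(\epsilon^{-\nu}\ln^K(m/(\epsilon\delta\vartheta)))$ products.
\end{proposition}

\begin{proof}
Let $Mx=f$ be such a system, with $\|f\|=1$ and $n_0\asymp\kappa_0^{14}$. With probability $11/12$, $O(\ln n_0)$ steps of the power method from a random vector determine $\|M\|$ within a factor of two. So we may assume that $\|M\|\le1$ and $\|M^{-1}\|\le2\kappa_0$. Put
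\[
L=[M,\,-f],\qquad A=\frac15\begin{bmatrix}3I&L\\L^T&3I\end{bmatrix},\qquad B=\frac15I .
\]
The singular values of $C$ lie in $[1/5,1]$, and a product with the pair costs $O(1)$ products with $M$. The number $3$ is a simple generalized singular value. Its right vector is proportional to $[0,(M^{-1}f)^T,1]^T$. The other values lie on both sides of it, at distance at least $1/(2\kappa_0)$.

By \eqref{classical}, \Cref{cor:illposed} applies to a short interval around this value with $\epsilon\asymp1/\kappa_0$. An output with residual $\delta$ makes an angle $O(\delta\kappa_0)$ with the right vector. Dividing by its last entry gives an approximate solution of $Mx=f$ with residual $O(\delta\kappa_0^2)$. Take $\delta=n_0^{-2}$ and $\vartheta=1/12$. We would then solve the system with $O(\kappa_0^\nu\ln^K\kappa_0+\ln\kappa_0)$ products, which contradicts the quoted bound for large $\kappa_0$.
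\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have determined the 2-norm distance from an arbitrary real pair to the regular pairs whose generalized singular values, over a given range of free indices, equal a prescribed nontrivial number. The distance is given by eigenvalues of the symmetric family $G(\alpha,\lambda)$, and errors in $A$ and $B$ count only through $s\|E\|+c\|F\|$. The formula gives the exact nontrivial range of each generalized singular value under perturbations of any size, and the exact distance $\sep$ to a collision.

We have also shown that $\sep$ can take the place of $\mathrm{gap}/\kappa$ in the cost of a partial GSVD. Under \eqref{assumption}, and with its parameters given, all the components in an interval are computed with $O(p/\epsilon)$ products up to logarithmic factors. The exponent of $1/\epsilon$ is optimal.

The result on the solver is a complexity bound in exact arithmetic. We have not optimized its constants or logarithmic factors, we do not claim that the factor $p$ is optimal, and we report no numerical experiments. A practical implementation and a rounding error analysis remain open.

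\begin{thebibliography}{99}
\bibitem{ahammad} M. Ahammad, \emph{QPSVT: Quantum pairwise singular value transformation}, arXiv:2612.20026, 2026.
\bibitem{alambora} R. Alam and S. Bora, \emph{On sensitivity of eigenvalues and eigendecompositions of matrices}, Linear Algebra Appl., 396 (2005), pp. 273--301.
\bibitem{allenzhu} Z. Allen-Zhu and Y. Li, \emph{Doubly accelerated methods for faster CCA and generalized eigendecomposition}, in Proc. ICML, 2017.
\bibitem{bjorck} \AA. Bj\"orck, \emph{Iterative refinement of linear least squares solutions I}, BIT, 7 (1967), pp. 257--278.
\bibitem{chen} T. Chen, C. Huber, E. Lin, and H. Zaid, \emph{Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods}, preprint, 2025.
\bibitem{demmel} J. W. Demmel, \emph{On condition numbers and the distance to the nearest ill-posed problem}, Numer. Math., 51 (1987), pp. 251--289.
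\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, version of July 2026.
\bibitem{gould} N. I. M. Gould, \emph{On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem}, Math. Programming, 32 (1985), pp. 90--99.
\bibitem{hmt} N. Halko, P. G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{huangjia} J. Huang and Z. Jia, \emph{On choices of formulations of computing the generalized singular value decomposition of a large matrix pair}, Numer. Algorithms, 87 (2021), pp. 689--718.
\bibitem{jiazhang} Z. Jia and K. Zhang, \emph{A CJ-FEAST GSVDsolver for computing a partial GSVD of a large matrix pair with the generalized singular values in a given interval}, arXiv:2310.10146, 2023.
\bibitem{lisze} C.-K. Li and N.-S. Sze, \emph{Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations}, Proc. Amer. Math. Soc., 136 (2008), pp. 3013--3023.
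\bibitem{haiboli} H. Li, \emph{The joint bidiagonalization of a matrix pair with inaccurate inner iterations}, arXiv:2303.06943, 2023.
\bibitem{li93} R.-C. Li, \emph{Bounds on perturbations of generalized singular values and of associated subspaces}, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 195--234.
\bibitem{liushanshao} Y. Liu, X. Shan, and M. Shao, \emph{A contour integral-based algorithm for computing generalized singular values}, arXiv:2401.00121.
\bibitem{malyshev} A. N. Malyshev, \emph{A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues}, Numer. Math., 83 (1999), pp. 443--454.
\bibitem{mengi} E. Mengi, \emph{Locating a nearest matrix with an eigenvalue of prespecified algebraic multiplicity}, Numer. Math., 118 (2011), pp. 109--135.
\bibitem{paige} C. C. Paige, \emph{A note on a result of Sun Ji-guang: sensitivity of the CS and GSV decompositions}, SIAM J. Numer. Anal., 21 (1984), pp. 186--191.
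\bibitem{paigesaunders} C. C. Paige and M. A. Saunders, \emph{Towards a generalized singular value decomposition}, SIAM J. Numer. Anal., 18 (1981), pp. 398--405.
\bibitem{polik} I. P\'olik and T. Terlaky, \emph{A survey of the S-lemma}, SIAM Rev., 49 (2007), pp. 371--418.
\bibitem{polizzi} E. Polizzi, \emph{Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.
\bibitem{qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle, \emph{A formula for computation of the real stability radius}, Automatica, 31 (1995), pp. 879--890.
\bibitem{sst} A. Sankar, D. A. Spielman, and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446--476.
\bibitem{sun83} J.-G. Sun, \emph{Perturbation analysis for the generalized singular value problem}, SIAM J. Numer. Anal., 20 (1983), pp. 611--625.
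\bibitem{sun00} J.-G. Sun, \emph{Condition number and backward error for the generalized singular value decomposition}, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 323--341.
\bibitem{trefethen} L. N. Trefethen and J. A. C. Weideman, \emph{The exponentially convergent trapezoidal rule}, SIAM Rev., 56 (2014), pp. 385--458.
\bibitem{vanloan} C. F. Van Loan, \emph{Generalizing the singular value decomposition}, SIAM J. Numer. Anal., 13 (1976), pp. 76--83.
\bibitem{yuan} Y. Yuan, \emph{On a subproblem of trust region algorithms for constrained optimization}, Math. Programming, 47 (1990), pp. 53--63.
\bibitem{zha} H. Zha, \emph{Computing the generalized singular values/vectors of large sparse or structured matrix pairs}, Numer. Math., 72 (1996), pp. 391--417.
\bibitem{zwaan} I. N. Zwaan, \emph{Cross product-free matrix pencils for computing generalized singular values}, arXiv:1912.08518, 2019.
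\end{thebibliography}

\end{document}
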